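\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\WO}{W_{\mathtt{OGM}}}
\newcommand{\rO}{r_{\mathtt{OGM}}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}
\newcommand{\avg}{\operatorname{avg}}

\title{On the Dimension Needed for Local Minimax Optimality of the Optimized Gradient Method: A $\log\log N$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the design of fixed-step first-order methods for smooth convex minimization in a prescribed dimension $d$. Performance is the final suboptimality relative to the initial squared distance to a minimizer. Grimmer, Jo, and Park proved that the optimized gradient method (OGM) is the unique minimax optimal $N$-step fixed-step method when $d\geq N+2$. We show that no dimension independent of $N$ suffices. For large $N$ and $d\leq\frac15\log\log N$, there are fixed-step methods arbitrarily close to OGM with a strictly better worst case. This order is sharp for local optimality. For large $N$ and $d\geq C\log\log N$, with $C$ an absolute constant, every sufficiently small change to the coefficients of OGM increases its worst case at a linear rate. Thus the least dimension in which OGM is locally minimax optimal among fixed-step methods is $\Theta(\log\log N)$. We do not determine the least dimension in which it is globally optimal.
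\end{abstract}

\section{Introduction}
We consider minimizing a convex function $f\colon\R^d\to\R$ that has a $1$-Lipschitz gradient and a minimizer $x_\star$ with value $f_\star$. Let $\mathtt P_{\mathtt{dist}}(d)$ be the set of pairs $(f,x_0)$ with $f$ of this kind and $\frac12\|x_0-x_\star\|^2\leq1$. An $N$-step fixed-step method is a unit lower triangular matrix $W$, indexed by $0,\dots,N$. It generates
\[
x_n=x_0-\sum_{i=0}^{n-1}W_{n,i}g_i,\qquad g_i=\nabla f(x_i),\qquad n=1,\dots,N.
\]
Its worst case in dimension $d$ and the associated design problem are
\begin{equation}\label{eq:design}
v_d(W)=\sup_{(f,x_0)\in\mathtt P_{\mathtt{dist}}(d)}f(x_N)-f_\star,
\qquad\qquad \inf_W\ v_d(W).
\end{equation}

The optimized gradient method (OGM) of Kim and Fessler~\cite{KF16} has $v_d(\WO)=\rO:=1/\theta_N^2$ in every dimension, with $\theta_N$ defined in Section~\ref{sec:prelim}. Drori's lower bound~\cite{Dro17} shows that OGM solves~\eqref{eq:design} for $d\geq N+1$. Grimmer, Jo, and Park~\cite{GJP26} proved that it is the only solution for $d\geq N+2$.

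For adaptive methods, a dimension assumption is unavoidable, because cutting-plane methods converge linearly when $d$ is fixed. For fixed-step methods, the need for one is much less clear. They cannot improve on the order $1/N^2$ in a fixed dimension~\cite{AS16}, and OGM attains its worst case on univariate functions~\cite{KF16,KF17}. One might therefore expect the theorem of~\cite{GJP26} to hold in some fixed dimension.

We show that it does not. We also find the order of the dimension at which OGM stops being improvable by small changes to its coefficients. Logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:low}
There is an absolute constant $N_0$ such that, if $N\geq N_0$ and $1\leq d\leq\frac15\log\log N$, then every neighborhood of $\WO$ contains a fixed-step method $W$ with $v_d(W)<\rO$. In particular, OGM does not solve~\eqref{eq:design}.
\end{theorem}

\begin{theorem}\label{thm:high}
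There are absolute constants $C,N_0$ such that, if $N\geq N_0$ and $d\geq C\log\log N$, then for some $c_N,\varepsilon_N>0$, every fixed-step method $W$ with $\|W-\WO\|\leq\varepsilon_N$ satisfies
\[
v_d(W)\geq\rO+c_N\|W-\WO\|.
\]
\end{theorem}

\noindent The value $v_d(W)$ is nondecreasing in $d$, while $v_d(\WO)$ is constant. So local optimality of OGM in one dimension implies it in all larger ones, and the two theorems locate a threshold.

\begin{corollary}
The least $d$ for which $\WO$ is a local minimizer of $v_d$ is $\Theta(\log\log N)$ as $N\to\infty$.
\end{corollary}

Both proofs study the runs on which OGM attains its bound exactly, which we call tight traces. Up to scaling and isometry, one tight trace has pairwise orthogonal gradients, and it needs dimension $N+1$. Local optimality in dimension $d$ requires its Gram matrix to be an average of Gram matrices of tight traces in $\R^d$.

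A tight trace obeys a conservation of energy. For Theorem~\ref{thm:low}, we show that some trace in such an average must acquire a new gradient direction between each iteration $t$ and iteration $t^{120}$, along a doubly exponential sequence of values of $t$. For Theorem~\ref{thm:high}, we construct the average. We sample a bounded number of pieces of the orthogonal trace and then repair the violated constraints along chains of doubly exponentially growing time scales. The two arguments produce the same count, $\log\log N$.

Our results have three limitations. Theorem~\ref{thm:high} is local, with a neighborhood that depends on $N$, so it does not exclude a better method far from OGM. Theorem~\ref{thm:low} is proved by a separation argument and does not quantify the improvement. Finally, we do not treat the two gradient norm criteria that are also studied in~\cite{GJP26}.

\paragraph{Outline.} Section~\ref{sec:prelim} introduces tight traces and discusses related work. Sections~\ref{sec:low} and~\ref{sec:high} prove Theorems~\ref{thm:low} and~\ref{thm:high}, and can be read in either order. Three supporting propositions are proved in the appendices.

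\section{Preliminaries}\label{sec:prelim}
Throughout, $N$ exceeds a sufficiently large absolute constant. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants, unless a subscript indicates a dependence. We translate so that $x_\star=0$ and $f_\star=0$.

\paragraph{OGM and its perturbations.}
Let $\theta_0=1$, and let $\theta_i>0$ solve $\theta_i^2-\theta_i=\theta_{i-1}^2$ for $1\leq i<N$ and $\theta_N^2-\theta_N=2\theta_{N-1}^2$. Define times, step lengths, and midpoints by
\[
\tau_{-1}=0,\qquad \tau_i=\theta_i^2\ \ (0\leq i<N),\qquad T=\tau_N=\tfrac12\theta_N^2,\qquad a_i=\tau_i-\tau_{i-1},\qquad \sigma_i=\tfrac12(\tau_{i-1}+\tau_i).
\]
Then $a_i^2=\tau_i$ for $i<N$, and $2a_N^2=T$. Since $\theta_i\sim i/2$, we have $a_i\asymp i+1$ and $\tau_i\asymp\sigma_i\asymp(i+1)^2$. For a run of any method, put
\[
y_i=x_i-g_i,\qquad h_i=f(x_i)-\tfrac12\|g_i\|^2,\qquad u_i=2a_ig_i,\qquad z_i=x_0-\sum_{j<i}u_j.
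\]
OGM is the method $\tau_ix_i=\tau_{i-1}y_{i-1}+a_iz_i$. With $y_\star=g_\star=0$ and $h_\star=0$, the interpolation inequalities for smooth convex functions~\cite{THG17} read
\[
\mathcal Q_{i,j}:=h_i-h_j-\ip{g_j}{y_i-y_j}\geq0\qquad\forall i,j\in\{\star,0,\dots,N\}.
\]
We describe a method $W$ by the strictly lower triangular matrix
\[
E_{i,j}=\tau_{i-1}(W-\WO)_{i-1,j}-\tau_i(W-\WO)_{i,j}\qquad(j<i).
\]
The map $W-\WO\mapsto E$ is a linear bijection. Write $E[g]=\sum_{j<i}E_{i,j}\ip{g_i}{g_j}$. The next proposition is the certificate of~\cite{KF16} with the perturbation retained. It is proved in Appendix~\ref{app:identity}.

\begin{proposition}\label{prop:identity}
Every run of $W$ satisfies
\begin{align}
\tau_iy_i-\tau_{i-1}y_{i-1}&=a_iz_i-\tau_ig_i+\sum_{j<i}E_{i,j}g_j\qquad(0\leq i\leq N),\label{eq:step}\\
Tf(x_N)&=\tfrac14\|x_0\|^2-\tfrac14\|z_{N+1}\|^2-\sum_{i=0}^Na_i\mathcal Q_{\star,i}-\sum_{i=1}^N\tau_{i-1}\mathcal Q_{i-1,i}+E[g].\label{eq:identity}
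\end{align}
At $i=N$, the first two terms on the right of~\eqref{eq:step} sum to $a_Nz_{N+1}$.
\end{proposition}

\noindent For $E=0$, this gives $v_d(\WO)\leq1/(2T)=\rO$. Equality holds for $f=\frac12\|\cdot\|^2$, since then all $y_i$ and $h_i$ vanish, and hence so does $z_{N+1}$.

\paragraph{Tight traces.}
Given vectors $g_0,\dots,g_N$, set $u_j=2a_jg_j$, $z_i=\sum_{j\geq i}u_j$, and
\[
Y_i=\sum_{j=0}^N\min\{\tau_i,\sigma_j\}\,u_j\qquad(-1\leq i<N).
\]
Then $Y_i-Y_{i-1}=a_i(z_i+z_{i+1})/2$. By~\eqref{eq:step}, $Y_i=\tau_iy_i$ for a run of OGM with $z_{N+1}=0$. We call $(g_j)$ a \emph{tight trace} if
\begin{equation}\label{eq:tight}
e_i:=\ip{g_i}{Y_i}=\ip{g_{i+1}}{Y_i}\geq\max\{0,\ip{g_j}{Y_i}\}\qquad\forall\,0\leq i<N,\ 0\leq j\leq N.
\end{equation}
With $e_{-1}=0$, a tight trace satisfies
\begin{equation}\label{eq:energy}
e_i-e_{i-1}=\ip{g_i}{Y_i-Y_{i-1}}=\tfrac12a_i\ip{g_i}{z_i+z_{i+1}}=\tfrac14\bigl(\|z_i\|^2-\|z_{i+1}\|^2\bigr).
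\end{equation}
Thus $4e_i+\|z_{i+1}\|^2$ is conserved. One may view $Y_i$ as the position of a particle at time $\tau_i$, with velocity $z_{i+1}$ and potential energy proportional to $e_i$.

Define $\bar e_0=1$ and $\bar e_j=\bar e_{j-1}\sigma_j/\tau_{j-1}$ for $1\leq j\leq N$, and put $\gamma_j=2a_j\bar e_j/\sigma_j$. Pairwise orthogonal vectors satisfy the equalities in~\eqref{eq:tight} exactly when $(\|u_j\|^2)_j$ is a multiple of $(\gamma_j)_j$. The \emph{orthogonal trace} is the one with $\|u_j\|^2=\gamma_j$. It has
\begin{equation}\label{eq:orth}
\ip{g_j}{Y_i}=\bar e_j\min\{\tau_i/\sigma_j,1\},
\end{equation}
and it is tight with $e_i=\bar e_i$, because $\bar e_j$ increases and $\bar e_j/\sigma_j$ decreases. Since $\sigma_j/\tau_{j-1}=\sqrt{\tau_j/\tau_{j-1}}\,(1+O(j^{-2}))$, we have $\bar e_j\asymp j+1$ and $\gamma_j\asymp1$.

The following necessary condition is a Danskin-type statement~\cite{Dan66}. It is proved in Appendix~\ref{app:necessary}.

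\begin{proposition}\label{prop:necessary}
If $\WO$ is a local minimizer of $v_d$, then there is a random tight trace in $\R^d$, taking finitely many values, with $\EE\|u_j\|^2=\gamma_j$ and $\EE\ip{u_i}{u_j}=0$ for all $i\neq j$.
\end{proposition}

\subsection{Related Work}

\paragraph{Exact optimality in high dimension.}
OGM was found numerically in~\cite{DT14} and analytically in~\cite{KF16}. Gradients that keep revealing new orthogonal directions underlie the matching lower bound of~\cite{Dro17}. The uniqueness proof in~\cite{GJP26} works with dual certificates instead. It uses $d\geq N+2$ to drop the rank constraint from the performance estimation problem. In high dimension, randomized coefficients improve on the optimal fixed-step method for the gradient norm, but not on OGM~\cite{GSW26}. The improvement in Theorem~\ref{thm:low} uses neither randomization nor adaptivity.

\paragraph{Performance estimation in fixed dimension.}
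Prescribing $d$ turns performance estimation into a rank-constrained semidefinite program~\cite{THG17,THG17b}. The bounds of Barvinok~\cite{Bar95} and Pataki~\cite{Pat98} give solutions whose rank is of the order of the square root of the number of constraints. There are $\Theta(N^2)$ constraints here, so these bounds give no sublinear dimension. Low-dimensional examples do suffice for the order of convergence of oblivious methods~\cite{AS16}, and two univariate functions give the exact lower bound for gradient descent with a constant stepsize~\cite{DT14,Zha26}. For the last iterate of the subgradient method, the dependence on dimension saturates at $d\asymp\log N$~\cite{BCCP26}. We know of no earlier determination of a dimension threshold for local optimality in~\eqref{eq:design}.

\paragraph{Borrowed tools.}
Identity~\eqref{eq:energy} is a discrete relative of the conservation laws for continuous-time accelerated methods in~\cite{SRR22}. Section~\ref{sec:low} combines it with the classical virial identity and a volume bound. Section~\ref{sec:high} uses sampling in the spirit of Maurey's empirical method~\cite{Pis81}, and a quadratic partition of unity as in IMS localization~\cite{Sim83}.

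\section{Suboptimality of OGM in Low Dimension}\label{sec:low}
We first extract one trace from the average in Proposition~\ref{prop:necessary}. We then show that its gradients span many dimensions.

\subsection{Selection of a Single Trace}
For a tight trace and $0\leq i<N$, define
\[
B_i=\frac1{i+1}\sum_{j=0}^N\frac{|\ip{g_j}{Y_i}|}{(j+1)^2}.
\]

\begin{lemma}[Selection]\label{lem:select}
Suppose that $\WO$ is a local minimizer of $v_d$, and let $s=\lceil\log^2N\rceil$. Then some tight trace in $\R^d$ has $e_s\gtrsim\log N$, $\|u_0\|,\|u_1\|\leq1$, and
\begin{equation}\label{eq:selected}
B_r+\frac1r\sum_{r<i\leq2r}\bigl(B_i+\|u_i\|^2\bigr)\leq1\qquad\text{for all }r\in\{1,2,4,\dots\}\text{ with }2r<N.
\end{equation}
\end{lemma}
\begin{proof}
Take the random trace of Proposition~\ref{prop:necessary}. By~\eqref{eq:tight}, $|\ip{g_j}{Y_i}|\leq2e_i-\ip{g_j}{Y_i}$. The expectations of these inner products are given by~\eqref{eq:orth}, so $\EE|\ip{g_j}{Y_i}|\leq2\bar e_i$ and $\EE B_i\lesssim1$. Let $Z$ be the sum of $\|u_0\|^2+\|u_1\|^2$ and all the left sides in~\eqref{eq:selected}. Then $\EE Z\lesssim\log N$, whereas $\EE e_s\gtrsim\log^2N$. So some outcome has $e_s>cZ\log N$, with $c>0$ absolute. Rescale that outcome to have $e_s=c\log N$.
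\end{proof}

\subsection{A New Direction at Each Scale}
Let $t_0$ be the least power of two that is at least $(\log N)^{3d}$, and set $t_{k+1}=t_k^{120}$. For the trace of Lemma~\ref{lem:select}, let $A_t$ be the matrix with columns $(j+1)^{-2}g_j$, $0\leq j\leq t$. Write $s_k(A_t)$ for its $k$th largest singular value, with $s_k(A_t)=0$ for $k>d$. Each $s_k(A_t)$ is nondecreasing in $t$.

\begin{lemma}[New directions]\label{lem:new}
If $0\leq k\leq d$ and $2t_k^5<N$, then $s_{k+1}(A_{t_k})\geq t_k^{-10}$.
\end{lemma}
\begin{proof}
Let $k$ be the first index at which the claim fails, and put $t=t_k$. Let $\Pi$ be the projection onto the span $V$ of the first $k$ left singular vectors of $A_t$. We show that up to iteration $t$, the trace is nearly a conservative motion in $V$. We then show that it produces too many separated points there.

\emph{Step 1: restriction to $V$.} Put $\omega=Y_{t^5}/\tau_{t^5}$. For $j\leq t$, the failure of the claim and the bound $B_{t^5}\leq1$ give
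\[
\|g_j-\Pi g_j\|\lesssim t^{-8},\qquad|\ip{g_j}{\omega}|\lesssim t^{-3}.
\]
By~\eqref{eq:selected}, $\sum_{j\leq t^5}\|u_j\|\lesssim t^5$. So the convex hull of $z_0,\dots,z_{t^5+1}$ has diameter $O(t^5)$. It contains $Y_i/\tau_i$ for every $0\leq i\leq t^5$. For every $v$ in this hull and $j\leq t$, it follows that
\[
\ip{g_j}{v}=\ip{\Pi g_j}{\Pi(v-\omega)}+O(t^{-3}).
\]
Define $\tilde g_j=\Pi g_j$, $\tilde z_i=\Pi(z_i-\omega)$, $\tilde Y_i=\Pi(Y_i-\tau_i\omega)$, and $\kappa=\|\tilde z_0\|^2$. Apply the last display to $Y_i/\tau_i$, and also inside~\eqref{eq:energy}. For $0\leq i,j\leq t$, we obtain
\begin{equation}\label{eq:reduced}
\ip{\tilde g_j}{\tilde Y_i}=\ip{g_j}{Y_i}+O(1/t),\qquad4e_i+\|\tilde z_{i+1}\|^2=\kappa+O(1/t).
\end{equation}
Taking $i=s$ shows that $\kappa\gtrsim\log N$. In particular $V\neq\{0\}$, so $k\geq1$. Also $e_i\leq\kappa/4+O(1/t)$ and $\|\tilde z_{i+1}\|\lesssim\sqrt\kappa$ for $i\leq t$.

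Put $P=t_{k-1}$. By the choice of $k$, we have $s_l(A_t)\geq t_{l-1}^{-10}$ for $1\leq l\leq k$. Therefore
\begin{equation}\label{eq:ellipsoid}
\|A_t^\top\tilde Y_i\|\lesssim(i+1)B_i+1,\qquad\|\eta\|\leq P^{10}\|A_t^\top\eta\|\quad\forall\eta\in V.
\end{equation}

\emph{Step 2: averages over a block.} Let $r$ be a power of two with $P^{12}\leq r\leq t/2$. Write $\avg_j$ for the average over $r<j\leq2r$ with weights proportional to $a_j$. These weights are comparable to the uniform ones. Expanding the left side below and using~\eqref{eq:reduced} gives the virial identity
\begin{align*}
\ip{\tilde Y_j}{\tilde z_{j+1}}-\ip{\tilde Y_{j-1}}{\tilde z_j}
&=a_j\Bigl(\tfrac14\|\tilde z_j+\tilde z_{j+1}\|^2-\ip{\tilde g_j}{\tilde Y_j+\tilde Y_{j-1}}\Bigr)\\
&=a_j\Bigl(\kappa-3(e_j+e_{j-1})-\tfrac14\|\Pi u_j\|^2+O(1/t)\Bigr).
\end{align*}
Sum over the block. By~\eqref{eq:selected} and~\eqref{eq:ellipsoid}, the left side telescopes to $O(P^{10}r\sqrt\kappa)$, while $\sum_ja_j\asymp r^2$. Moreover, $\avg_j\|u_j\|^2\lesssim1$ and $|e_j-e_{j-1}|\lesssim\sqrt\kappa\|u_j\|+1/t$. Hence $\avg_je_j=\kappa/6+O(\sqrt\kappa)$. Since $e_j\leq\kappa/4+O(1/t)$, the indices with $e_j\geq\kappa/12$ have total weight at least $1/3$.

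Next, $\avg_j\tilde g_j=(\tilde z_{r+1}-\tilde z_{2r+1})/(2\sum_ja_j)$ has norm $O(\sqrt\kappa/r^2)$. For each $i\leq t$, all the numbers $\ip{\tilde g_j}{\tilde Y_i}$ are at most $\kappa/2$, by~\eqref{eq:tight} and~\eqref{eq:reduced}. Using $|x|=2\max\{x,0\}-x$, we get
\begin{equation}\label{eq:twosided}
\avg_j|\ip{\tilde g_j}{\tilde Y_i}|\leq\kappa+O\bigl(\sqrt\kappa\,\|\tilde Y_i\|/r^2\bigr).
\end{equation}

\emph{Step 3: packing.} Let $m=13\log_2P$ and $r_b=256^bP^{12}$ for $1\leq b\leq m$. Then $2r_m=2P^{116}\leq t$. For $b=m,m-1,\dots,1$ in turn, we choose $j_b\in(r_b,2r_b]$ so that the vectors $\eta_b=\tilde Y_{j_b}/r_b$ satisfy
\[
e_{j_b}\geq\frac\kappa{12},\qquad\|A_t^\top\eta_b\|\leq C_1,\qquad\sum_{b'>b}|\ip{\tilde g_{j_b}}{\eta_{b'}}|\leq\frac\kappa{24r_b}.
\]
For a large absolute constant $C_1$, the second condition excludes weight at most $1/10$, by~\eqref{eq:selected}, \eqref{eq:ellipsoid}, and Markov's inequality. By~\eqref{eq:twosided} and~\eqref{eq:ellipsoid}, the block average of the sum in the third condition is at most
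\[
\frac\kappa{r_b}\Bigl(\frac1{255}+O(m/P^2)\Bigr)\leq\frac\kappa{240r_b}.
\]
So that condition also excludes weight at most $1/10$, and a valid $j_b$ exists.

Consider the $2^m$ subset sums of the $\eta_b$. For two distinct subsets, let $b$ be the least index on which they differ. The inner product of $\tilde g_{j_b}$ with the difference of the two sums has magnitude at least $(\kappa/24-O(1/t))/r_b$. Since $\|\tilde g_{j_b}\|\lesssim\sqrt\kappa/r_b$, the sums are at distance $\gtrsim\sqrt\kappa$, which exceeds $2$ for large $N$.

All these sums lie in a centered ellipsoid in $V$ with semiaxes $C_1mt_{l-1}^{10}\geq1$, for $1\leq l\leq k$. The unit balls around them are disjoint and lie in twice this ellipsoid. Comparing volumes and using $m\lesssim\log N$ gives
\[
P^{13}=2^m\leq(2C_1m)^d\prod_{l<k}t_l^{10}\leq t_0P^{11}\leq P^{12},
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
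Let $1\leq d\leq\frac15\log\log N$. Since $\log120<4.8$,
\[
\log t_d=120^d\log t_0\lesssim(\log N)^{0.96}(\log\log N)^2.
\]
Thus $2t_d^5<N$ for large $N$. If $\WO$ were a local minimizer of $v_d$, Lemmas~\ref{lem:select} and~\ref{lem:new} would give a matrix $A_{t_d}$ with $d$ rows and $d+1$ positive singular values. So it is not a local minimizer. As $v_d(\WO)=\rO$, the theorem follows.\qed

\section{Local Optimality of OGM in Dimension $O(\log\log N)$}\label{sec:high}
We will show that for every $E\neq0$, some tight trace of dimension $O(\log\log N)$ has $E[g]>0$. The traces come from potentials that are sums of positive parts of linear functions, one for each ``unit'' defined below. The dimension is at most the number of units used.

\subsection{A Reformulation by Units}
Let $M=\lfloor N/2\rfloor$, so that $\tau_M/T\to1/4$. For each \emph{site} $j\in\{0,\dots,N\}$, put
\[
n_j=\min\{j+1,N+1-j\},\qquad\ell_j=n_ja_j,\qquad\xi_j=\sum_{k\leq j}\frac1{n_k},\qquad\rho(j,k)=|\xi_j-\xi_k|.
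\]
Here $\ell_j\lesssim\sigma_j$ is the local time scale, and $\rho$ counts the scales between two sites. If $k$ lies between $j$ and $M$, then $n_k/n_j\asymp e^{\rho(j,k)}$. Consequently, for all $j,k$ and each fixed $c>0$,
\begin{equation}\label{eq:scales}
\frac{n_k}{n_j}\lesssim e^{\rho(j,k)},\qquad
\frac{\tau_k}{\tau_j}+\frac{\ell_k+|\sigma_k-\sigma_j|}{\ell_j}\lesssim e^{2\rho(j,k)},\qquad
\sum_k\frac{e^{-c\rho(j,k)}}{n_k}\lesssim_c1.
\end{equation}

A \emph{unit} $\alpha$ has a site and a time interval $I_\alpha$. There are four types:
\begin{itemize}
\item a \emph{wall} at each site $1\leq j<N$, with $I_\alpha=[\tau_{j-1},\tau_j]$;
\item an \emph{early hinge} at each site $1\leq j\leq M$, with $I_\alpha=[0,\tau_{j-1}]$;
\item a \emph{late hinge} at each site $M<j\leq N$, with $I_\alpha=[\tau_{j-1},T]$;
\item a \emph{slope} at each site $M/2\leq j\leq M$, with $I_\alpha=[0,T]$.
\end{itemize}
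Hinges and slopes have $|I_\alpha|\asymp\ell_j$. A unit stands for its site in expressions such as $n_\alpha$ and $\rho(\alpha,\beta)$. The \emph{grid} is $\{\tau_0,\dots,\tau_{N-1}\}$, and $\partial\alpha$ denotes the set of endpoints of $I_\alpha$ in the grid.

For a symmetric matrix $X$ indexed by the units, define
\[
\phi_\alpha(t)=\frac1{|I_\alpha|}\int_{I_\alpha}\min\{t,t'\}\,dt',\qquad\psi^X_\alpha=\sum_\beta X_{\alpha,\beta}\phi_\beta.
\]
Each $\phi_\alpha$ is concave and $C^1$, and $\phi_\alpha'(t)$ is the fraction of $I_\alpha$ to the right of $t$. We call $\psi_\alpha^X$ the \emph{row function} of $\alpha$. A function is \emph{feasible for $\alpha$} if it vanishes on $\partial\alpha$, is nonnegative at the other grid points of $I_\alpha$, and is nonpositive at the grid points outside $I_\alpha$. It is \emph{strictly feasible} if these inequalities are strict. Both properties are preserved by adding a feasible function.

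\begin{lemma}[From units to traces]\label{lem:units}
Let $X$ be the Gram matrix of vectors $U_\alpha$, and set
\begin{equation}\label{eq:realize}
g_k=\sum_{\alpha:\ [\tau_{k-1},\tau_k]\subseteq I_\alpha}\frac{U_\alpha}{2|I_\alpha|}.
\end{equation}
Then $z_0=\sum_\alpha U_\alpha$ and $\ip{U_\alpha}{Y_i}=\psi^X_\alpha(\tau_i)$. If every row function is feasible, then $(g_k)$ is a tight trace.
\end{lemma}
\begin{proof}
The formula for $z_0$ is immediate. The function $\min\{\tau_i,\cdot\}$ is affine on each step $[\tau_{k-1},\tau_k]$, so $Y_i=\sum_\beta\phi_\beta(\tau_i)U_\beta$. This gives the second formula. For every $k$,
\[
\ip{g_k}{Y_i}\leq\sum_\alpha\frac{\max\{0,\ip{U_\alpha}{Y_i}\}}{2|I_\alpha|}.
\]
Let $k\in\{i,i+1\}$. By feasibility, $\ip{U_\alpha}{Y_i}$ is nonnegative for the units occurring in $g_k$ and nonpositive for the others. So equality holds, which proves~\eqref{eq:tight}.
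\end{proof}

Let $\mathcal X$ be the linear space of symmetric matrices $X$ for which each $\psi_\alpha^X$ vanishes on $\partial\alpha$. A set of units is \emph{closed} if it contains the hinge at the site of each of its walls. We call $X$ \emph{regular of size $m$} if it is supported on $S\times S$ for a closed set $S$ of $m$ units, is positive definite on $S$, and has a strictly feasible row function for each unit in $S$. Regular matrices belong to $\mathcal X$.

We need two norms. Let $\wn X$ be the least $c$ such that
\[
|X_{\alpha,\beta}|\leq c\ \text{ for units at the same site},\qquad
|X_{\alpha,\beta}|\leq\frac{c\,e^{-6\rho(\alpha,\beta)}}{\sqrt{n_\alpha n_\beta}}\ \text{ otherwise}.
\]
More generally, consider a matrix with $O(1)$ rows and columns attached to each site. It has \emph{decay rate} $p>0$ if these bounds hold with $c=O(1)$ and with $p$ in place of $6$. By~\eqref{eq:scales} and the Schur test with weights $n_j^{-1/2}$, its operator norm is then $O_p(1)$.

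For a $C^1$ function $\psi$ on $[0,T]$ with $\psi(0)=0$, let $\|\psi\|_j$ be the least $c$ such that
\[
|\psi'(0)|\leq c,\qquad\bigl|\psi'(t)-\psi'(0)\mathbf 1_{t<\sigma_j}\bigr|\leq c\Bigl(1+\frac{|t-\sigma_j|}{\ell_j}\Bigr)^{-2}\quad\forall t\in[0,T].
\]
Finally, the natural margin for a unit $\alpha$ at site $j$ is
\[
\mathfrak m_\alpha(t)=\min\{\operatorname{dist}(t,\partial\alpha),\ell_j\}\cdot\min\{1,t/\sigma_j\}.
\]
For a slope, $\partial\alpha$ is empty and $\mathfrak m_\alpha(t)\asymp t$.

\begin{lemma}[Norm estimates]\label{lem:norms}
Let $\alpha$ be a unit at site $j$.
\begin{enumerate}
\item[(a)] We have $\|\phi_\beta\|_j\lesssim e^{4\rho(\alpha,\beta)}$, and $\|\phi_\beta\|_j\lesssim1$ if $I_\beta\subseteq I_\alpha$. Moreover, $\|\psi_\alpha^X\|_j\lesssim\wn X$.
\item[(b)] If $\psi$ vanishes on $\partial\alpha$, then $|\psi(t)|\lesssim\|\psi\|_j\,\mathfrak m_\alpha(t)$ for all $t$.
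\end{enumerate}
\end{lemma}
\begin{proof}
The function $\phi'_\beta(t)-\mathbf 1_{t<\sigma_j}$ is bounded by one in magnitude and vanishes outside the convex hull of $I_\beta\cup\{\sigma_j\}$. The interval of a unit at site $k$ lies within $O(\ell_k)$ of $\sigma_k$. Part (a) now follows from~\eqref{eq:scales}.

For (b), let $\|\psi\|_j=1$. Then $\psi$ is $2$-Lipschitz, which settles the case of a slope. Otherwise $b=\tau_{j-1}\in\partial\alpha$ and $b\asymp\sigma_j$. Integrating $\psi'$ over $[0,b]$ gives $|\psi'(0)|\leq\ell_j/b$, and hence $|\psi|\lesssim\ell_j$ everywhere. Together with the Lipschitz bound, this proves the claim for $t\geq b/2$. On $[0,b/2]$, we have $|\psi'|\lesssim\ell_j/\sigma_j$ and $\mathfrak m_\alpha(t)\asymp\ell_jt/\sigma_j$.
\end{proof}

The orthogonal trace has a representation with uniform margins. The construction is explicit and is given in Appendix~\ref{app:interior}.

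\begin{proposition}[An interior representation]\label{prop:interior}
There are vectors $U_\alpha$ for which~\eqref{eq:realize} is the orthogonal trace and whose Gram matrix $X^\circ$ has the following properties. Its least eigenvalue is $\gtrsim1$, and $\wn{X^\circ}\lesssim1$. Each row function is feasible, with $|\psi_\alpha^{X^\circ}|\gtrsim\mathfrak m_\alpha$ on the grid.
\end{proposition}

\noindent By Lemma~\ref{lem:norms} and the Schur test, we can therefore fix an absolute constant $\eta>0$ such that every matrix in
\[
\mathcal B=\{X\in\mathcal X:\wn{X-X^\circ}\leq\eta\}
\]
has feasible row functions, least eigenvalue $\gtrsim1$, and $\wn X\lesssim1$.

\subsection{Repairing a Row}
Discarding most of the units destroys feasibility. The next lemma restores it at a cost proportional to the damage. It is the only source of the factor $\log\log N$.

\begin{lemma}[Repair]\label{lem:repair}
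There are random, entrywise nonnegative matrices $K^\alpha$, one for each unit and taking finitely many values, with $\wn{\sum_\alpha\EE K^\alpha}\lesssim1$ and the following property. For every outcome and every $\psi$ with $\|\psi\|_\alpha\leq1$, there is a symmetric matrix $Z$ with $|Z|\leq K^\alpha$ entrywise such that:
\begin{enumerate}
\item[(i)] $Z$ is supported and positive definite on a closed set $S\ni\alpha$ of $O(\log\log N)$ units;
\item[(ii)] $\psi+\psi_\alpha^Z$ is strictly feasible for $\alpha$, and $\psi_\beta^Z$ is strictly feasible for every other $\beta\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a hinge $\alpha$ and $r\geq8$, define a random \emph{$r$-parent} $\beta$ as follows. If $4r|I_\alpha|\leq T/5$, choose $\beta$ uniformly among the hinges of the same type with $r\leq|I_\beta|/|I_\alpha|\leq4r$. Otherwise choose a uniformly random slope. In both cases,
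\begin{equation}\label{eq:parent}
I_\beta\supseteq I_\alpha,\qquad|I_\beta|\geq\tfrac54|I_\alpha|,\qquad\rho(\alpha,\beta)\leq\log r+O(1),
\end{equation}
and any given $\beta$ is chosen with probability $O(1/n_\beta)$.

\emph{Step 1: one row.} Let $\alpha$ be at site $j$, and put $b=\tau_{j-1}$. We show that $\psi$ becomes strictly feasible after adding $O(1)$ multiples of $\phi_\alpha$ and of $\phi_\beta$ for at most two \emph{helpers} $\beta$. The coefficient of $\phi_\alpha$ will be at least one.

In each case, we first add $O(1)$ multiples that make $\psi$ vanish on $\partial\alpha$. We then exhibit a feasible function $\chi=\phi_\alpha-\sum_\beta c_\beta\phi_\beta$ with $c_\beta=O(1)$ and $|\chi|\gtrsim\mathfrak m_\alpha$ on the grid. By Lemma~\ref{lem:norms}, adding a large constant multiple of $\chi$ finishes the step. We use the following observation twice:
\begin{quote}
$(*)$ If $\chi$ is convex on $[0,b]$, vanishes at $0$ and $b$, and has $\chi'(b)\gtrsim1$ and $\chi''\lesssim1/\ell_j$ there, then $-\chi\gtrsim\mathfrak m_\alpha$ on $[0,b]$.
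\end{quote}
Indeed, $\chi'\gtrsim1$ on $[b-c\ell_j,b]$ for a small absolute $c>0$, and convexity covers $[0,b-c\ell_j]$.

\emph{Slopes.} No helper is needed. Take $\chi=\phi_\alpha$, which is at least $t/2$.

\emph{Hinges.} The helper is any parent $\beta$. Both $\phi_\alpha(b)$ and $\phi_\beta(b)$ lie in $[b/2,b]$, and $|\psi(b)|\leq2b$. So an $O(1)$ multiple of $\phi_\alpha$ cancels $\psi(b)$. Take $c_\beta=\phi_\alpha(b)/\phi_\beta(b)\in[\frac12,2]$.

For an early hinge, write $I_\beta=[0,b']$. Then $1-c_\beta=(b'-b)/(2b'-b)\geq1/6$, and
\[
\chi(t)=(1-c_\beta)\frac{t(b-t)}b\quad(t\leq b),\qquad-\chi(t)=c_\beta\bigl(\phi_\beta(t)-\phi_\beta(b)\bigr)\gtrsim\min\{t-b,b\}\quad(t\geq b).
\]
For a late hinge, write $I_\beta=[b',T]$. Then
\[
\chi'(b)=\frac{\phi_\beta(b)-b\phi_\beta'(b)}{\phi_\beta(b)}\geq\frac{b-b'}{2(T-b')}\geq\frac1{10}.
\]
Observation $(*)$ applies on $[0,b]$. For $t\geq b$, we have $\chi'(t)=\chi'(b)(T-t)/(T-b)$, so $\chi(t)\geq(t-b)/20$.

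\emph{Walls.} There are two helpers, $\beta^-$ and $\beta^+$. If $j\leq M$, let $\beta^-$ be the hinge at site $j$, and let $\beta^+$ be an $8$-parent of it. If $j>M$, let $\beta^+$ be the hinge at site $j$, and let $\beta^-$ be an $8$-parent of it. If this last parent would be a slope, use instead a uniformly random hinge with site in $[M/2,M]$. Both helpers have $\rho(\alpha,\beta^\pm)=O(1)$, $|I_{\beta^\pm}|\asymp\ell_j$, and $\phi_{\beta^\pm}(b)\asymp b$. Moreover,
\[
b\phi'_{\beta^-}(b)\leq\tfrac14\phi_{\beta^-}(b),\qquad\frac{\phi_{\beta^+}(\tau_j)-\phi_{\beta^+}(b)}{a_j}\geq\frac23,\qquad\phi'_{\beta^+}(\tau_j)\geq\frac13.
\]
The first bound holds because either $\phi'_{\beta^-}(b)=0$, or $\phi'_{\beta^-}(b)\leq1/8$ and $\phi_{\beta^-}(b)\geq b/2$. For $j\leq M$, the other two follow from $|I_{\beta^+}|\geq3\tau_j$, which uses $\tau_j\leq\frac83\tau_{j-1}$. For $j>M$, they follow from $|I_{\beta^+}|\geq a_j+a_N\geq\frac32a_j$.

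Associate with a function $\varphi$ the pair $\bigl(\varphi(b)/b,\ (\varphi(\tau_j)-\varphi(b))/a_j\bigr)$. This pair is $O(1)$ for $\psi$ and equals $(1,\frac12)$ for $\phi_\alpha$. For the helpers, its first entry is $\asymp1$. The ratio of the second entry to the first lies in $[0,\frac14]$ for $\beta^-$ and in $[\frac23,1]$ for $\beta^+$. Hence $O(1)$ multiples of $\phi_{\beta^\pm}$ cancel $\psi$ on $\partial\alpha$. For the same reason, $\chi$ vanishes on $\partial\alpha$ for suitable positive $c_{\beta^\pm}\asymp1$. By concavity of the $\phi_\beta$,
\[
\chi'(b)=\sum_{\beta=\beta^\pm}c_\beta\Bigl(\frac{\phi_\beta(b)}b-\phi_\beta'(b)\Bigr)\gtrsim1,
\]
so $(*)$ applies on $[0,b]$. For $t\geq\tau_j$, we have $\chi'\leq-c_{\beta^+}\phi'_{\beta^+}$, which gives $-\chi(t)\gtrsim\min\{t-\tau_j,\ell_j\}$.

\emph{Step 2: chains.} Place the coefficients from Step 1 in row and column $\alpha$ of a matrix. Give each helper an $O(1)$ diagonal entry that makes this block positive definite. By Lemma~\ref{lem:norms}(a), the block creates a row function of norm at most $C_2$ at each helper, where $C_2\geq2$ is absolute. In particular, $C_2$ does not depend on how far away a parent is. We repair that row function in turn, scaled by $C_2$, and add up all the blocks.

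Starting from a hinge $\alpha_0$, let $\alpha_{m+1}$ be an $r_m$-parent of $\alpha_m$, where
\[
\log r_m=3\,(25/24)^m.
\]
The chain ends when it reaches a slope, which takes $O(\log\log N)$ steps. A wall starts one chain from each of its two helpers. The sum $Z$ of all blocks satisfies (i) and (ii), even if the two chains meet. The block created at the $m$th unit of a chain has entries $O(C_2^m)$. Let $K^\alpha$ be the sum of these entrywise bounds. It depends on the chains but not on $\psi$.

\emph{Step 3: the mean cost.} Suppose that $\alpha_m=\beta$ is a hinge, with $m\geq1$, and that $\alpha_{m+1}=\beta'$. Put $\rho_0=\rho(\alpha_0,\beta)$. By~\eqref{eq:scales},
\[
e^{24(\log r_m-3)}=\prod_{l<m}r_l\leq\frac{|I_\beta|}{|I_{\alpha_0}|}\lesssim e^{2\rho_0}.
\]
Together with~\eqref{eq:parent}, this gives
\[
\rho_0\geq12\rho(\beta,\beta')-O(1),\qquad m\lesssim\log(2+\rho_0).
\]
So the sum of $C_2^m$ over the values of $m$ that are possible for given $\alpha_0$ and $\beta$ is $O(e^{\rho_0/4})$. For each such $m$, the probability that $(\alpha_m,\alpha_{m+1})=(\beta,\beta')$ is
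\[
O\Bigl(\frac1{n_\beta n_{\beta'}}\Bigr)=O\Bigl(\frac{e^{-\rho_0}}{n_{\alpha_0}n_{\beta'}}\Bigr).
\]
Summed over all starting hinges, the expected size of the blocks on $\{\beta,\beta'\}$ is therefore at most a constant times
\[
\frac1{n_{\beta'}}\sum_{\alpha_0:\ \rho_0\geq12\rho(\beta,\beta')-O(1)}\frac{e^{-3\rho_0/4}}{n_{\alpha_0}}\ \lesssim\ \frac{e^{-6\rho(\beta,\beta')}}{n_{\beta'}}.
\]
The blocks with $m=0$ obey the same bound, since then $\rho(\beta,\beta')=O(1)$. As $n_{\beta'}\gtrsim n_\beta$, this is the required bound on the off-diagonal entries. Summing it over $\beta$ or over $\beta'$ and using~\eqref{eq:scales} bounds the diagonal entries, including the final one at the slope.

Finally, the helpers of a wall are the hinge at its own site and a random unit at distance $O(1)$. Any given $\beta$ is that random unit with probability $O(1/n_\beta)$. So the first blocks of all walls have total mean of weighted norm $O(1)$. The expected number of chains that they start at any given unit is also $O(1)$, so the preceding bound covers those chains.
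\end{proof}

\subsection{Approximation by Small Regular Matrices}

\begin{lemma}[Sparse approximation]\label{lem:sparse}
For every $\varepsilon>0$ and $X\in\mathcal B$, there is a finite nonnegative combination $X'$ of regular matrices, each of size $O_\varepsilon(\log\log N)$, with $\wn{X'-X}\leq\varepsilon$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:repair} as follows. Let $V\succeq0$ be supported on $m'$ units. Suppose that the row function of each such unit $\alpha$ is within $\delta_\alpha>0$ of a feasible function in the norm $\|\cdot\|_\alpha$. We call $\delta_\alpha$ its \emph{defect}. Adding one repair for each of these units, scaled by $\delta_\alpha$, makes $V$ regular of size $O(m'\log\log N)$.

Now consider a nonnegative combination of such matrices $V$, in which the correspondingly weighted defects of each unit sum to at most $\delta$. Choose the chains independently of $V$ and average over them. The repairs then change the combination by $O(\delta)$ in weighted norm. It therefore suffices to approximate $X$ by such a combination with $m'=O_\varepsilon(1)$ and with $\delta$ small.

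\emph{Step 1: localization.} Fix $R\geq1$. For each integer $l$, let $\chi_l(j)=\cos(\frac\pi2(\xi_j/R-l))$ if $|\xi_j/R-l|<1$, and let $\chi_l(j)=0$ otherwise. Then $\sum_l\chi_l(j)^2=1$, and at most two terms are nonzero. Also $|\chi_l(j)-\chi_l(k)|\leq2\rho(j,k)/R$. Put
\[
X^{(l)}_{\alpha,\beta}=\chi_l(\alpha)\chi_l(\beta)X_{\alpha,\beta},\qquad H=X-\sum_lX^{(l)}.
\]
Then $|H_{\alpha,\beta}|\lesssim|X_{\alpha,\beta}|\rho(\alpha,\beta)/R$. For each pair $\alpha\neq\beta$, take the positive semidefinite matrix on $\{\alpha,\beta\}$ with off-diagonal entries $H_{\alpha,\beta}$ and diagonal entries $|H_{\alpha,\beta}|$. These matrices sum to $H$ plus a diagonal matrix. By Lemma~\ref{lem:norms}(a), both this diagonal and the total defect of each unit are at most a constant times
\[
\sum_\beta|H_{\alpha,\beta}|e^{4\rho(\alpha,\beta)}\lesssim1/R.
\]
It remains to approximate each $X^{(l)}$.

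\emph{Step 2: sampling.} Fix $l$ for which $J=\{j\geq1:\chi_l(j)\neq0\}$ is nonempty, and write $\chi=\chi_l$. Let $\mu_j$ be the probability distribution on $J$ proportional to $1/n_j$. Since $\frac12\leq\sum_{j\in J}1/n_j\leq2R+1$, we have $\mu_j\asymp_R1/n_j\asymp_R\mu_k$ for all $j,k\in J$.

View the restriction $X_J$ of $X$ as a block matrix indexed by sites, with blocks of size at most three. Let $D$ be its block diagonal part, with blocks $D_j$. Their eigenvalues are $\asymp1$. Put
\[
A=D^{-1/2}X_JD^{-1/2}-I,\qquad B=(I+A)^{1/2}-I=\tfrac12A-\tfrac12A\bigl(I+(I+A)^{1/2}\bigr)^{-2}A.
\]
The blocks of $A$ are $O_R(\sqrt{\mu_j\mu_k})$, so its $j$th block row has norm $O_R(\sqrt{\mu_j})$. The last formula then shows that $b(j,k):=B_{j,k}/\sqrt{\mu_j\mu_k}$ is $O_R(1)$.

Draw independent sites $j_1,\dots,j_m$ from $\mu$. Let $\widehat B$ be the symmetric block matrix with blocks $b(j_p,j_q)/m$, for $1\leq p,q\leq m$. Since $2B+B^2=A$, the variance bound for a sample mean gives
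\[
\bigl((I+\widehat B)^2\bigr)_{p,q}=\mathbf 1_{p=q}I+\frac1m\Bigl(\frac{A_{j_p,j_q}}{\sqrt{\mu_{j_p}\mu_{j_q}}}+\mathcal E_{p,q}\Bigr),\qquad\EE\bigl[\|\mathcal E_{p,q}\|\bigm|j_p,j_q\bigr]=O_R(m^{-1/2}).
\]
Define $V$ by adding, for every $p$ and $q$, the block
\[
\frac{\chi(j_p)\chi(j_q)}{m\sqrt{\mu_{j_p}\mu_{j_q}}}\,D_{j_p}^{1/2}\bigl((I+\widehat B)^2\bigr)_{p,q}D_{j_q}^{1/2}
\]
at position $(j_p,j_q)$. Then $V\succeq0$, and $V$ is supported on at most $3m$ units.

In expectation, the identity terms give the diagonal blocks of $X^{(l)}$. The terms containing $A$ give $1-1/m$ times its other blocks. The error terms with $p\neq q$ contribute $O_R(m^{-1/2}\sqrt{\mu_j\mu_k})$ at position $(j,k)$. Those with $p=q$ contribute $O_R(m^{-3/2})$ to the diagonal blocks. Thus
\[
\wn{\EE V-X^{(l)}}=O_R(m^{-1/2}).
\]

\emph{Step 3: defects of the sample.} Condition on $j_p=j$, and let $\alpha$ be a unit at site $j$. The blocks with first index $p$ contribute to $\psi_\alpha^V$ the function $\chi(j)/(m\mu_j)$ times
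\begin{equation}\label{eq:sampledrow}
\chi(j)\sum_{\beta\text{ at }j}X_{\alpha,\beta}\phi_\beta
+\frac1m\sum_{q:\,j_q\neq j}\ \sum_{\beta\text{ at }j_q}\frac{\chi(j_q)X_{\alpha,\beta}}{\mu_{j_q}}\phi_\beta
+\text{(terms containing $\mathcal E_{p,q}$)}.
\end{equation}
The last terms have expected norm $O_R(m^{-1/2})$.

The middle term is a sample mean with coefficients $O_R(1)$. We claim that its expected deviation from its mean in $\|\cdot\|_j$ is also $O_R(m^{-1/2})$. The factor $(1+|t-\sigma_j|/\ell_j)^2$ is $O_R(1)$ on the convex hull of the intervals involved, so it suffices to bound the derivative uniformly in $t$. Within each of the four types, $\phi'_\beta(t)\in[0,1]$ is monotone in the site of $\beta$. Summation by parts reduces the claim to
\[
\EE\max_k\Bigl|\frac1m\sum_{q\neq p}\bigl(w(j_q)\mathbf 1_{j_q\leq k}-\EE[w(j_q)\mathbf 1_{j_q\leq k}]\bigr)\Bigr|\leq\frac{4\|w\|_\infty}{\sqrt m}
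\]
for a bounded function $w$. This follows by symmetrizing with random signs, sorting the sampled sites, and applying Doob's $L^2$ maximal inequality.

Hence~\eqref{eq:sampledrow} is within expected distance $O_R(m^{-1/2})$ of $\sum_\beta\chi(\beta)X_{\alpha,\beta}\phi_\beta$. By the Lipschitz bound on $\chi$ and Lemma~\ref{lem:norms}(a), that sum is within $O(1/R)$ of the feasible function $\chi(j)\psi_\alpha^X$. Each of the $m$ samples equals $j$ with probability $\mu_j$. So the expected defect of $\alpha$ in $V$ is $O(1/R)+O_R(m^{-1/2})$.

Each site belongs to at most two windows. The pair matrices and the means $\EE V$ therefore approximate $X$, with both error and total defects of order $O(1/R)+O_R(m^{-1/2})$. Choose first $R$ and then $m$, depending only on $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}
Fix a strictly lower triangular $E\neq0$. Through~\eqref{eq:realize}, the quantity $E[g]$ is a linear functional $\Lambda_E(X)$ of the Gram matrix $X$. By orthogonality, $\Lambda_E(X^\circ)=0$.

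This functional does not vanish on $\mathcal X$. To see this, treat $g_0,\dots,g_N$ as a basis and prescribe any off-diagonal values for a symmetric bilinear form on its span. The equation $\ip{g_{i+1}-g_i}{Y_i}=0$ involves only the diagonal values at $i$ and $i+1$, the latter with a nonzero coefficient. So the diagonal can be chosen recursively to satisfy all $N$ equations. Assign $2Tg_M$ to one slope. Assign $2|I_\alpha|(g_{j-1}-g_j)$ to the hinge at site $j$ if it is early, and the negative of this if it is late. Assign zero to all other units. Then~\eqref{eq:realize} holds, and the matrix of the form on these vectors lies in $\mathcal X$.

Let $\lambda>0$ be the norm of $\Lambda_E$ on $(\mathcal X,\wn\cdot)$, and choose $X\in\mathcal B$ with $\Lambda_E(X)=\eta\lambda$. Apply Lemma~\ref{lem:sparse} with $\varepsilon=\eta/2$. Since $X'-X\in\mathcal X$, we get $\Lambda_E(X')\geq\eta\lambda/2>0$. So some regular matrix of size at most $C\log\log N$ has $\Lambda_E>0$, where $C$ is absolute. By compactness of the unit sphere, there are a finite family $\mathcal F$ of such matrices and a number $c>0$, both depending on $N$, with
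\begin{equation}\label{eq:cover}
\max_{X\in\mathcal F}\Lambda_E(X)\geq c\|E\|\qquad\forall E.
\end{equation}

It remains to turn each $X\in\mathcal F$, with support $S$, into a run of a method $W$ near $\WO$. Let $E$ correspond to $W$. Given vectors $(U_\alpha)_{\alpha\in S}$, define $g$ by~\eqref{eq:realize}, and set
\[
x_0=\sum_{j=0}^Nu_j-\frac1{a_N}\sum_{j<N}E_{N,j}g_j.
\]
Define $x_i$ and $y_i$ from $x_0$, $g$, and $W$. By~\eqref{eq:step}, this choice of $x_0$ gives
\begin{equation}\label{eq:last}
\tau_Ny_N=\tau_{N-1}y_{N-1}.
\end{equation}
For $i<N$, it gives $\tau_iy_i=\sum_\beta\bigl(\phi_\beta(\tau_i)+O_N(\|E\|)\bigr)U_\beta$.

Consider the equations $\ip{U_\alpha}{y_i}=0$ for $\alpha\in S$ and $\tau_i\in\partial\alpha$. They are linear in the Gram matrix, and at $E=0$ they have full row rank. Indeed, the two values for a wall can be set freely using its diagonal entry and its entry with the hinge at the same site. This is because the corresponding pairs in Step 1 of Lemma~\ref{lem:repair} are linearly independent. The value for each hinge can then be set using its own diagonal entry.

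For small $E$, the equations therefore have a solution $X+O_N(\|E\|)$ supported on $S$. It is still positive definite on $S$, and all the strict inequalities persist. Realize it by vectors in $\R^d$. The sign argument of Lemma~\ref{lem:units} and~\eqref{eq:last} give
\[
\ip{g_i}{y_i}\geq\max\{0,\ip{g_j}{y_i}\}\quad(0\leq i,j\leq N),\qquad\ip{g_i}{y_i}=\ip{g_{i+1}}{y_i}\quad(0\leq i<N).
\]

Let $\mathcal K=\operatorname{conv}\{0,g_0,\dots,g_N\}$ and $f(x)=\max_{g\in\mathcal K}\{\ip gx-\frac12\|g\|^2\}$. This function is convex, its gradient is the projection onto $\mathcal K$, and it attains its minimum value zero at the origin. The inequalities above say that $x_i=y_i+g_i$ projects to $g_i$. So we have constructed the run of $W$ on $f$.

On this run $h_i=\ip{g_i}{y_i}$, so all $\mathcal Q_{\star,i}$ and $\mathcal Q_{i-1,i}$ vanish. Also $\|z_{N+1}\|=O_N(\|E\|)$. Identity~\eqref{eq:identity} becomes
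\[
Tf(x_N)=\tfrac14\|x_0\|^2+\Lambda_E(X)+O_N(\|E\|^2).
\]
As $E\to0$, $\|x_0\|^2$ tends to the sum of the entries of $X$, which is positive. Rescale the instance so that $\|x_0\|^2=2$, and choose $X$ by~\eqref{eq:cover}. For all sufficiently small $E$, this yields $v_d(W)\geq1/(2T)+c'\|E\|$, with $c'>0$ depending only on $N$. Since $\|E\|\asymp_N\|W-\WO\|$, the theorem follows.\qed

\section{Conclusion}
For large $N$, OGM is not minimax optimal among fixed-step methods when $d\leq\frac15\log\log N$, and it is a sharp local minimizer when $d\geq C\log\log N$. So the dimension assumption in the optimality and uniqueness theorem of~\cite{GJP26} cannot be replaced by a constant. For the local form of that theorem, it can be lowered from $N+2$ to order $\log\log N$, and no further.

The main open question is whether order $\log\log N$ also suffices for global optimality. Our construction relies on the dynamics of OGM itself, and it gives no control over methods far from it. It would also be of interest to quantify the gain available in a fixed dimension, and to find the corresponding thresholds for OGM-G and Lemniscate acceleration.

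\appendix
\section{Deferred Proofs of the Preliminary Results}

\subsection{Proof of Proposition~\ref{prop:identity}}\label{app:identity}
For $W=\WO$, equation~\eqref{eq:step} is the defining recursion, viewed as a linear identity in $x_0,g_0,\dots,g_N$. For general $W$, subtracting this identity and using $y_i=x_0-\sum_{j\leq i}W_{i,j}g_j$ leaves exactly the terms in $E$. At $i=N$, we have $\tau_Ng_N=a_Nu_N$, which gives the last assertion.

The function values telescope in the weighted sum
\[
\sum_{i=0}^Na_i\mathcal Q_{\star,i}+\sum_{i=1}^N\tau_{i-1}\mathcal Q_{i-1,i}=\sum_{i=0}^N\ip{g_i}{\tau_iy_i-\tau_{i-1}y_{i-1}}-Th_N.
\]
Substitute~\eqref{eq:step} and use
\[
a_i\ip{g_i}{z_i}=\tfrac14\bigl(\|z_i\|^2-\|z_{i+1}\|^2\bigr)+a_i^2\|g_i\|^2.
\]
The coefficient $a_i^2-\tau_i$ of $\|g_i\|^2$ is zero for $i<N$ and equals $-T/2$ for $i=N$. Since $f(x_N)=h_N+\frac12\|g_N\|^2$, this proves~\eqref{eq:identity}.\qed

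\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}
Let $\mathcal T$ be the set of tight traces in $\R^d$ with $\|z_0\|^2=2$. By~\eqref{eq:energy} and $e_i\geq0$, each has $\|z_i\|\leq\|z_0\|$ for all $i$. So $\mathcal T$ is compact.

Fix $E$, and let $W_\delta$ be the method corresponding to $\delta E$. For small $\delta>0$, local minimality gives an instance in $\mathtt P_{\mathtt{dist}}(d)$ on which $W_\delta$ has $f(x_N)\geq\rO-\delta^2$. By~\eqref{eq:identity},
\[
\delta E[g]+T\delta^2\geq\tfrac14(2-\|x_0\|^2)+\tfrac14\|z_{N+1}\|^2+\sum_ia_i\mathcal Q_{\star,i}+\sum_i\tau_{i-1}\mathcal Q_{i-1,i}.
\]
Every term on the right is nonnegative. The data of these runs stay bounded as $\delta\to0$, because $\|g_i\|\leq\|x_i\|$ and $0\leq f(x_i)\leq\frac12\|x_i\|^2$. Along a convergent subsequence, every term on the right tends to zero, and the limit has $E[g]\geq0$.

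In the limit, $z_{N+1}=0$ and $h_i=\ip{g_i}{y_i}$. Therefore $\mathcal Q_{i,j}=\ip{g_i-g_j}{y_i}$, including for $j=\star$. These quantities are nonnegative and vanish for $j=i+1$. So the limit belongs to $\mathcal T$.

Thus every linear functional of the vector $(\ip{g_i}{g_j})_{j<i}$ is nonnegative somewhere on $\mathcal T$. By separation, zero lies in the convex hull of this compact set of vectors. This gives a finitely supported random tight trace whose mean Gram matrix is diagonal and nonzero. The equalities in~\eqref{eq:tight} are linear in the Gram matrix, so $(\EE\|u_j\|^2)_j$ is a positive multiple of $(\gamma_j)_j$. Rescaling completes the proof.\qed

\section{Proof of Proposition~\ref{prop:interior}}\label{app:interior}
Let $(g_j)$ be the orthogonal trace. For a vector $v$ and a grid point $t=\tau_i$, write $v(t)=\ip v{Y_i}$. By~\eqref{eq:orth}, $g_k(t)=\bar e_k\min\{t/\sigma_k,1\}$. We split $g_j$ into a local average $\bar g_j$, carried by hinges and slopes, and a remainder, carried by a wall. We then add orthogonal noise to make the Gram matrix well conditioned.

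\paragraph{Local averages.}
Set $\lambda_0=\lambda_N=0$, and $\lambda_j=n_j/(n_j+10)$ otherwise. Put
\[
\pi_j=1-\lambda_j\frac{\tau_{j-1}}{\tau_j},\qquad w_j=\frac1{1+\lambda_j}.
\]
Then $\pi_j\asymp1/n_j$ and $w_j-\frac12\asymp1/n_j$. For $0<j<N$, also $\lambda_j\asymp1-\pi_j\asymp1$. With $P_{-1}=Q_N=0$, define
\[
P_j=(1-\pi_j)P_{j-1}+\pi_j\frac{g_j}{\bar e_j},\qquad
Q_{j-1}=(1-\pi_j)Q_j+\pi_j\frac{\sigma_jg_j}{\bar e_j},\qquad
\bar g_j=\bar e_j\Bigl(w_jP_j+(1-w_j)\frac{Q_j}{\tau_j}\Bigr).
\]
In particular, $\bar g_0=g_0$ and $\bar g_N=g_N$.

For $0\leq j<N$, $P_j(t)$ is a weighted average of $\min\{t/\sigma_k,1\}$ over $k\leq j$. Likewise, $Q_j(t)$ is a weighted average of $\min\{t,\sigma_k\}$ over $k>j$. Since $\sum_ln_l^{-2}\lesssim1$, the product of the $\lambda_l$ over the sites between $j$ and $k$ is $O(e^{-10\rho(j,k)})$. So the weight of $k$ in either average is $O(e^{-10\rho(j,k)}/n_k)$.

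Also, $1-\pi_l\geq e^{-O(1/n_l)}$ for $0<l<N$. Hence each average keeps weight $\gtrsim1$ after its nearest $\lfloor(n_j-1)/2\rfloor$ indices are removed. The remaining indices have $|\sigma_k-\tau_j|\gtrsim\ell_j$. It follows that, at grid points,
\begin{equation}\label{eq:PQ}
P_j(t)-\frac t{\tau_j}\gtrsim\frac{t\min\{\tau_j-t,\ell_j\}}{\tau_j^2}\quad(t\leq\tau_j),\qquad
Q_j(t)-\tau_j\gtrsim\min\{t-\tau_j,\ell_j\}\quad(t\geq\tau_j).
\end{equation}
On the complementary ranges, $P_j(t)=1$ and $Q_j(t)=t$.

In particular, $\bar g_j(\tau_j)=\bar e_j$ for $j<N$. For $1\leq j\leq N$,
\[
\frac{\bar g_j(\tau_{j-1})}{\bar e_j}-\frac{\tau_{j-1}}{\sigma_j}=\frac{a_j}{2\sigma_j}\Bigl(w_j(1-\pi_j)-(1-w_j)\frac{\tau_{j-1}}{\tau_j}\Bigr)=0,
\]
so $\bar g_j(\tau_{j-1})=\bar e_{j-1}$.

\paragraph{The units and their margins.}
Let $m_0\asymp N$ be the number of slopes. For a unit $\alpha$ at site $j$, define
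\[
\bar U_\alpha=\begin{cases}
2a_j(g_j-\bar g_j)&\text{for a wall},\\
2|I_\alpha|(\bar g_{j-1}-\bar g_j)&\text{for an early hinge},\\
2|I_\alpha|(\bar g_j-\bar g_{j-1})&\text{for a late hinge},\\
2T\bar g_M/m_0&\text{for a slope}.
\end{cases}
\]
In~\eqref{eq:realize}, the slopes and hinges telescope to $\bar g_k$, and the wall completes this to $g_k$. The row functions on the grid are $\bar U_\alpha(t)$. They vanish on $\partial\alpha$ by the two identities just proved.

For a wall, the definitions give
\[
(g_j-\bar g_j)(t)=\begin{cases}
-(1-\pi_j)w_j\bar e_j\bigl(P_{j-1}(t)-t/\tau_{j-1}\bigr),&t\leq\tau_{j-1},\\
-(1-w_j)(\bar e_j/\tau_j)\bigl(Q_j(t)-\tau_j\bigr),&t\geq\tau_j.
\end{cases}
\]
Since $a_j\bar e_j\asymp\tau_j$, the bounds~\eqref{eq:PQ} give the required sign and margin.

For a hinge, the recursions give
\[
\bar g_{j-1}-\bar g_j=p_jP_{j-1}-q_jQ_j+\pi_j(1-w_{j-1}-w_j)g_j,
\]
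where
\[
p_j=\bar e_{j-1}\Bigl(w_{j-1}-(1-w_j)\frac{\sigma_j}{\tau_j}\Bigr),\qquad
q_j=\frac{\lambda_j}{\tau_j}\bigl(w_j\bar e_j-(1-w_{j-1})\bar e_{j-1}\bigr).
\]
Both $1-\sigma_j/\tau_j$ and $\bar e_j/\bar e_{j-1}-1$ are nonnegative and $O(1/n_j)$. Hence $\ell_jp_j\asymp\tau_j$ for $1\leq j\leq N$, and $\ell_jq_j\asymp1$ for $1\leq j<N$.

Write $\Delta(t)=(\bar g_{j-1}-\bar g_j)(t)$. Since $\Delta(\tau_{j-1})=0$,
\[
\Delta(t)=p_j\bigl(P_{j-1}(t)-t/\tau_{j-1}\bigr)\quad(t\leq\tau_{j-1}),\qquad
\Delta(t)=\Delta(\tau_j)-q_j\bigl(Q_j(t)-\tau_j\bigr)\quad(t\geq\tau_j).
\]
The second case arises only for $j<N$. There, $Q_{j-1}(\tau_j)\leq\tau_j$ gives
\[
-\Delta(\tau_j)\geq\bigl(w_{j-1}-\tfrac12\bigr)\frac{a_j\bar e_{j-1}}{\tau_{j-1}}\asymp\frac{a_j}{\ell_j}.
\]
Multiplying by $2|I_\alpha|\asymp\ell_j$ and using~\eqref{eq:PQ} gives the sign and margin for both types of hinge.

For a slope, the wall inequality at $M$ gives $\bar g_M(t)\geq g_M(t)$. So $\bar U_\alpha(t)\gtrsim t$.

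Each $\bar U_\alpha$ is a combination of $u_j$, one vector $P$, and one vector $Q$, taken at sites within distance $O(1)$ of $j$. The coefficients are $O(1)$, $O(\tau_j)$, and $O(1)$, respectively. So the coefficient of $u_k$ in $\bar U_\alpha$ is $O(1)$ for $k=j$, and otherwise it is
\[
O\Bigl(\Bigl(1+\frac{\tau_j}{\tau_k}\Bigr)\frac{e^{-10\rho(j,k)}}{n_k}\Bigr).
\]
By~\eqref{eq:scales}, the matrix of the map $u\mapsto\bar U$ has decay rate $7$.

\paragraph{Conditioning.}
Take orthonormal vectors $\zeta_\alpha$, orthogonal to all $g_k$, one for each slope and one for each hinge at sites $2,\dots,N-1$. Set $\nu_0=\nu_N=0$ and $\nu_M=\frac1{2T}\sum_{\text{slopes}}\zeta_\alpha$. Working outward from $M$, with $\alpha$ the hinge at site $j$, define
\[
\nu_{j-1}=\lambda_j\nu_j+\frac{\zeta_\alpha}{2|I_\alpha|}\quad(2\leq j\leq M),\qquad
\nu_j=\lambda_j\nu_{j-1}+\frac{\zeta_\alpha}{2|I_\alpha|}\quad(M<j<N).
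\]
For slopes, put $U_\alpha=\bar U_\alpha+\zeta_\alpha$. For walls and hinges, define $U_\alpha$ by the formulas for $\bar U_\alpha$, with $\bar g_k+\nu_k$ in place of $\bar g_k$. The noise cancels in~\eqref{eq:realize} and is orthogonal to every $Y_i$. So the trace and the grid values of the row functions are unchanged.

The coefficient of $\zeta_\beta$ in $a_j\nu_j$ is $O(e^{-9\rho(j,\beta)}/n_\beta)$. The noise in a hinge at site $j$ is its own $\zeta_\alpha$, if it has one, plus an $O(a_j)$ multiple of $\nu_j$ or $\nu_{j-1}$. Let $F$ be the matrix that expresses the $U_\alpha$ in the orthonormal system $(u_k/\sqrt{\gamma_k},\zeta_\beta)$. It follows that $F$ has decay rate $7$. By the triangle inequality for $\rho$ and~\eqref{eq:scales}, $X^\circ=FF^\top$ has decay rate $6$. That is, $\wn{X^\circ}\lesssim1$.

The matrix $F$ is square, of order $2N-1+m_0$. To bound its inverse, regard $u$, $\zeta$, and $U$ as vectors of scalars related by the same formulas.
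\begin{enumerate}
\item By~\eqref{eq:realize}, $u$ is a linear function of $U$. The nonzero coefficients are $a_k/|I_\alpha|$. They equal one for walls, and they are $O(1/n_\alpha)=O(e^{-\rho(k,\alpha)/2}/\sqrt{n_kn_\alpha})$ otherwise. By the Schur test, $\|u\|\lesssim\|U\|$, and hence $\|\bar U\|\lesssim\|U\|$.
\item For the wall $\alpha$ at site $j$, we have $2a_j\nu_j=\bar U_\alpha-U_\alpha$. So $\|(a_j\nu_j)_j\|\lesssim\|U\|$.
\item Each $\zeta_\alpha$ at site $j$ equals $U_\alpha-\bar U_\alpha+O(a_j|\nu_j|+a_j|\nu_{j-1}|)$. So $\|\zeta\|\lesssim\|U\|$.
\end{enumerate}
Thus $\|F^{-1}\|\lesssim1$, and the least eigenvalue of $X^\circ$ is $\gtrsim1$.\qed

\end{document}
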